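\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\td}{\widetilde{\delta}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Gradient Methods with Inexact Model:\\ a Convergence Proof by Tangent Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Convergence Proof by Tangent Planes}
\institute{}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Stonyakin et al.\ \cite{source} for the gradient method with an inexact model of the objective and inexactly solved subproblems. We prove it directly from the definitions, with the same assumptions and constants. When the prox-function is replaced by its tangent plane, the optimality condition of a step is already a telescoping inequality. The proof therefore needs no three-point identity, subdifferential sum rule, relative strong convexity or duality. The same inequality gives the adaptive and strongly convex versions of the theorem, the latter with a smaller error term.
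\end{abstract}

\section{Introduction}

This note is about convex minimization when the objective is known through an \emph{inexact model}: a convex lower bound whose error is at most a multiple of a Bregman divergence plus a constant. The main theorem of Stonyakin et al.\ \cite[Theorem~1]{source} says that $N$ steps of the corresponding gradient method reach accuracy $LR^2/N+\td+\delta$. Here $\delta$ is the error of the model and $\td$ is the error of a step. The setting contains the inexact oracle of \cite{dgn} and the relative smoothness of \cite{bbt,lfn}.

Our proof follows the tangent planes $\ell_k$ of the prox-function $d$ at the iterates. Step $k$ minimizes the model plus $L(d-\ell_k)$. Replacing $d$ by its tangent at the new point leaves that point optimal, so the step also minimizes the model plus $L(\ell_{k+1}-\ell_k)$. These affine terms telescope, and $\ell_N\le d$ finishes the proof.

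The usual analysis goes through the three-point identity and inequality of Chen and Teboulle \cite{ct}, see also \cite{tseng}. It is used for relatively smooth problems in \cite{bbt,lfn}, for exact nonlinear models in \cite[Sect.~4.4]{ofb}, and for inexact models in \cite{source} and in the more compact \cite[Theorem~3.1]{sequel}. A second short route, for exact steps, shows that the subproblem is strongly convex relative to $d$ and applies a growth lemma. See \cite[Theorem~10.9]{chewi}, the related argument in \cite{akl}, and \cite{mairal} for the Euclidean case. Other proofs use a reduction to the proximal point method \cite{zls}, Fenchel duality with summed optimality conditions \cite{gp}, or a five-point property \cite{laf}.

The tools used below are classical. Linearizing a differentiable summand at a minimizer is the optimality condition of \cite[Ch.~II, Proposition~2.2]{et}, and Tseng's proof of the three-point inequality starts from it. Convexity of a difference of two divergences is exploited, for general costs, in \cite{laf}. Our one-step estimate is equivalent to the known one. What we add is the observation that the optimality condition can be summed as it stands, so the lemmas usually derived from it can be left out. The earlier proofs are already short, and Remark~\ref{rem:compare} says exactly what is saved.

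The note contains the following.
\begin{itemize}
\item[$\square$] A self-contained proof of \cite[Theorem~1]{source} in three displayed formulas (Appendix~\ref{app:convex}).
\item[$\square$] Short derivations of the other general convergence rates of \cite{source}, namely those of its Theorems~2, 5 and~6 (Appendices~\ref{app:adaptive} and~\ref{app:fixed}).
\item[$\square$] As a by-product, a version for subproblems solved only up to an objective residual (Appendix~\ref{app:residual}).
\end{itemize}

\textbf{Notation.} The prox-function $d$ is convex, and differentiable at the points where $\nabla d$ is evaluated. Its Bregman divergence is $V[y](x)=d(x)-d(y)-\la\nabla d(y),x-y\ra$. Its tangent plane at the iterate $x_k$ is
\[
\ell_k(x)=d(x_k)+\la\nabla d(x_k),x-x_k\ra .
\]
Thus $V[x_k]=d-\ell_k\ge0$.

\section{Gradient Methods with Inexact Model}

Let $Q\subseteq\R^n$ be a convex set and $f$ a convex function on $Q$. Throughout, $x_*$ is a fixed solution of
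\begin{equation}\label{eq:problem}
f(x)\to\min_{x\in Q}.
\end{equation}
Any solution will do, in particular the one nearest to the starting point, which is the choice made in \cite{source}. The two definitions and two algorithms below come from that paper.

\begin{definition}\label{def:model}
Let $L>0$ and $\delta,\mu\ge0$. A function $\psi_\delta(x,y)$, convex in $x\in Q$ and vanishing for $x=y$, is a $(\delta,L,\mu)$-model of $f$ at $y$ if
\begin{equation}\label{eq:model}
\mu V[y](x)\le f(x)-f(y)-\psi_\delta(x,y)\le LV[y](x)+\delta\qquad\forall x\in Q.
\end{equation}
For $\mu=0$ it is called a $(\delta,L)$-model.
\end{definition}

The model is assumed to be available at every iterate.

\begin{definition}\label{def:precision}
Let $\phi$ be convex on $Q$ and $\td\ge0$. For $\tilde x\in Q$ we write $\tilde x=\arg\min^{\td}_{x\in Q}\phi(x)$ if some subgradient $h$ of $\phi$ at $\tilde x$ satisfies $\la h,x_*-\tilde x\ra\ge-\td$.
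\end{definition}

For smooth $\phi$, the requirement in \cite{source} is $\max_{x\in Q}\la\nabla\phi(\tilde x),\tilde x-x\ra=\td$. This is a special case, with $h=\nabla\phi(\tilde x)$.

\subsection{Convex Case}

We begin with the method that uses a known constant $L$.

\begin{algorithm}[H]
\caption{Gradient method with a fixed constant}
\label{alg:fixed}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in Q$, $L$, $\delta$, $\td$.
\FOR{$k=0,\dots,N-1$}
\STATE $\phi_{k+1}(x):=\psi_\delta(x,x_k)+LV[x_k](x)$, \quad $x_{k+1}:=\arg\min^{\td}_{x\in Q}\phi_{k+1}(x)$.
\ENDFOR
\STATE \textbf{Output:} $\bar x_N=\frac1N\sum_{k=1}^N x_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~1]{source}}]\label{thm:main}
Suppose that $\psi_\delta$ is a $(\delta,L)$-model of $f$ and $V[x_0](x_*)\le R^2$. For every $N\ge1$, the output of Algorithm~\ref{alg:fixed} satisfies
\[
f(\bar x_N)-f(x_*)\le\frac{LR^2}{N}+\td+\delta .
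\]
\end{theorem}

The proof is in Appendix~\ref{app:convex}.

\subsection{Strongly Convex Case and Adaptive Method}

The next method searches for the constant at each step. For $\mu>0$ it is Algorithm~2 of \cite{source}, and for $\mu=0$ it is the adaptive method of \cite[Appendix~A]{source}.

\begin{algorithm}[H]
\caption{Gradient method with backtracking}
\label{alg:adaptive}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in Q$, $\mu$, $\delta$, $\td$, and $L_0>0$ with $L_0\ge2\mu$.
\FOR{$k=0,\dots,N-1$}
\STATE Put $L_{k+1}:=L_k/2$ if $L_k\ge2\mu$, and $L_{k+1}:=L_k$ otherwise.
\STATE $\phi_{k+1}(x):=\psi_\delta(x,x_k)+L_{k+1}V[x_k](x)$, \quad $x_{k+1}:=\arg\min^{\td}_{x\in Q}\phi_{k+1}(x)$.
\STATE While the following test fails, double $L_{k+1}$ and repeat line 4:
\begin{equation}\label{eq:test}
f(x_{k+1})\le f(x_k)+\phi_{k+1}(x_{k+1})+\delta .
\end{equation}
\ENDFOR
\STATE \textbf{Output:} $\bar x_N=\frac1{S_N}\sum_{k=1}^N x_k/L_k$, where $S_N=\sum_{k=1}^N1/L_k$.
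\end{algorithmic}
\end{algorithm}

We assume $L_0\le2L$. The proofs in \cite{source} assume this as well.

\begin{theorem}\label{thm:adaptive}
Suppose that $\psi_\delta$ is a $(\delta,L,\mu)$-model of $f$, and run Algorithm~\ref{alg:adaptive} for $N\ge1$ steps.

i) If $\mu=0$ and $V[x_0](x_*)\le R^2$, then
\[
f(\bar x_N)-f(x_*)\le\frac{R^2}{S_N}+\td+\delta\le\frac{2LR^2}{N}+\td+\delta .
\]

ii) If $\mu>0$ and $P_N=\prod_{k=1}^N(1-\mu/L_k)$, then
\begin{equation}\label{eq:linear}
\frac{f(x_N)-f(x_*)}{2L}+V[x_N](x_*)\le P_NV[x_0](x_*)+(1-P_N)\frac{\delta+\td}{\mu}.
\end{equation}
\end{theorem}

Part i) is the rate in \cite[Theorem~5]{source}. Part ii) implies both inequalities of \cite[Theorem~2]{source}. Indeed, $P_N$ is the quantity denoted there by $(1-\mu/\hat L)^N$, both terms on the left of \eqref{eq:linear} are nonnegative, and
\[
\frac{1-P_N}{\mu}\le\frac1\mu\le\frac{2L}{\mu^2}\Bigl(1-\Bigl(1-\frac{\mu}{2L}\Bigr)^N\Bigr).
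\]
The last expression is the coefficient of $\delta+\td$ in the bound of \cite{source} on $V[x_N](x_*)$. Its ratio to ours tends to $2L/\mu$ as $N\to\infty$. A bound on $V[x_N](x_*)$ of the improved order also appears in \cite[Theorem~3.1]{sequel}.

Theorem~\ref{thm:adaptive} is proved in Appendix~\ref{app:adaptive}. The linear rate of Algorithm~\ref{alg:fixed} is treated in Appendix~\ref{app:fixed}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:convex}

\begin{proof}
Fix $k$. In the function $f(x_k)+\phi_{k+1}=f(x_k)+\psi_\delta(\cdot,x_k)+L(d-\ell_k)$, replace $d$ by its tangent $\ell_{k+1}$. The result, $F=f(x_k)+\psi_\delta(\cdot,x_k)+L(\ell_{k+1}-\ell_k)$, is convex. For $z_t=x_{k+1}+t(x_*-x_{k+1})$ with $t\in[0,1]$, Definition~\ref{def:precision}, tangency at $z_0=x_{k+1}$ and convexity of $F$ give, in this order,
\begin{equation}\label{eq:tangent}
\begin{aligned}
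-t\td\le\phi_{k+1}(z_t)-\phi_{k+1}(z_0)&=F(z_t)-F(z_0)+o(t)\\
&\le t\bigl(F(x_*)-F(x_{k+1})\bigr)+o(t).
\end{aligned}
\end{equation}
Dividing by $t$ and letting $t\downarrow0$ gives the middle inequality in
\begin{equation}\label{eq:step}
f(x_{k+1})-\delta\le F(x_{k+1})\le F(x_*)+\td\le f(x_*)+L(\ell_{k+1}-\ell_k)(x_*)+\td .
\end{equation}
The outer two are the upper bound in \eqref{eq:model} at $x_{k+1}$, where $\ell_{k+1}$ equals $d$, and the lower bound in \eqref{eq:model} at $x_*$. Average \eqref{eq:step} over $k=0,\dots,N-1$. Since $f$ is convex and $\ell_N\le d$,
\[
f(\bar x_N)-f(x_*)-\delta-\td\le\frac LN(\ell_N-\ell_0)(x_*)\le\frac LN(d-\ell_0)(x_*)\le\frac{LR^2}{N}.
\]
\qed
\end{proof}

The next two remarks are not part of the proof.

\begin{remark}\label{rem:compare}
The middle inequality of \eqref{eq:step} is equivalent to the three-point inequality. In \cite[Lemma~1]{source} and \cite[Lemma~3.2]{sequel} that inequality takes three steps:
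\begin{enumerate}
\item[(a)] split a subgradient of $\phi_{k+1}$ into a subgradient of the model and the gradient of the divergence term;
\item[(b)] apply the subgradient inequality to the model;
\item[(c)] rewrite the remaining inner product as a combination of three divergences.
\end{enumerate}
Step (a) is a sum rule, used there without proof, and its elementary proof is a difference quotient like \eqref{eq:tangent}. So the whole inequality now costs what step (a) alone did, and steps (b) and (c) disappear.

The route through a growth lemma \cite{chewi} is closer to ours, and the saving over it is smaller. It introduces convexity relative to $d$, checks this property for the subproblem, and deduces growth from first-order optimality in a separate lemma. The proof above keeps only first-order optimality, and it includes both errors.
\end{remark}

\begin{remark}
The only analytic fact used is the tangency in \eqref{eq:tangent}, and no proof can do without it: the theorem fails if $\nabla d$ is merely a subgradient. Take $Q=[-1,1]$, $f(x)=x/2$, $\psi_\delta(x,y)=f(x)-f(y)$, $L=1$ and $d(x)=|x|$, with the subgradient $0$ at $x_0=0$. Exact steps never leave $0$, so the error stays equal to $1/2$, although $V[x_0](x_*)=1$.
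\end{remark}

\section{Analysis of Algorithm~\ref{alg:adaptive}}\label{app:adaptive}

From here on, $\Delta_k=f(x_k)-f(x_*)$, $r_k=V[x_k](x_*)=(d-\ell_k)(x_*)$ and $\sigma=\delta+\td$.

\begin{proof}[of Theorem~\ref{thm:adaptive}]
By \eqref{eq:model}, every trial constant that is at least $L$ passes \eqref{eq:test}. Hence the search stops, and its result is either at most $L_k$ or twice a number smaller than $L$. A constant is halved only when it is at least $2\mu$. By induction, $\mu\le L_k\le2L$ for all $k$.

Formulas \eqref{eq:tangent} and \eqref{eq:step} hold with $L_{k+1}$ in place of $L$. The first inequality of \eqref{eq:step} is now the test \eqref{eq:test}, and by \eqref{eq:model} the last one improves by $\mu r_k$. Therefore
\begin{equation}\label{eq:general}
\Delta_{k+1}+\mu r_k-\sigma\le L_{k+1}(r_k-r_{k+1}).
\end{equation}

i) Divide \eqref{eq:general} by $L_{k+1}$ and sum. Convexity of $f$ gives $S_N\bigl(f(\bar x_N)-f(x_*)-\sigma\bigr)\le r_0\le R^2$, and $S_N\ge N/(2L)$.

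ii) The shift $u_k=r_k-\sigma/\mu$ removes the error from \eqref{eq:general}:
\[
\frac{\Delta_{k+1}}{L_{k+1}}+u_{k+1}\le\Bigl(1-\frac{\mu}{L_{k+1}}\Bigr)u_k .
\]
All $\Delta_k$ and all factors $1-\mu/L_k$ are nonnegative, so induction gives $\Delta_N/L_N+u_N\le P_Nu_0$. With $L_N\le2L$ this yields \eqref{eq:linear}.
\qed
\end{proof}

For $\mu=0$, step $k$ solves $2+\log_2(L_{k+1}/L_k)$ subproblems, so the total is at most $2N+\log_2(2L/L_0)$. This agrees with \cite[Remark~2]{sequel}. The count in \cite[Theorem~5]{source} is printed with $L$ in place of $2L$, and we do not claim that version.

\section{Analysis of Algorithm~\ref{alg:fixed} in the Strongly Convex Case}\label{app:fixed}

\begin{theorem}[{\cite[Theorem~6]{source}}]
Suppose that $\psi_\delta$ is a $(\delta,L,\mu)$-model of $f$ with $0<\mu\le L$, and let $q=1-\mu/L$. For every $N\ge1$, Algorithm~\ref{alg:fixed} satisfies
\[
r_N\le q^Nr_0+\frac{\sigma}{\mu},\qquad \min_{1\le k\le N}\Delta_k\le Lq^Nr_0+\sigma .
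\]
\end{theorem}

\begin{proof}
Inequality \eqref{eq:general} holds with $L_{k+1}=L$ and reads $\Delta_{k+1}-\sigma\le L(qr_k-r_{k+1})$. The shift used above gives $r_N-\sigma/\mu\le q^N(r_0-\sigma/\mu)$, which implies the first bound. The second is clear if $\Delta_k\le\sigma$ for some $1\le k\le N$. Otherwise $r_{k+1}\le qr_k$ for all $k<N$, and then $\Delta_N-\sigma\le Lqr_{N-1}\le Lq^Nr_0$.
\qed
\end{proof}

\section{On Subproblems Solved up to an Objective Residual}\label{app:residual}

In \cite[Appendix~G]{source}, a small residual is converted into the precision of Definition~\ref{def:precision} under the assumption that the whole subproblem has a Lipschitz gradient. Stopping \eqref{eq:tangent} at a positive $t$ avoids this conversion and needs no smoothness of the model. The square root below is familiar from the Euclidean case \cite{slb}.

\begin{theorem}
In Algorithm~\ref{alg:fixed}, require of $x_{k+1}\in Q$ only that $\phi_{k+1}(x_{k+1})\le\inf_Q\phi_{k+1}+\tilde\e$. Suppose that
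\[
V[x_k]\bigl(x_k+t(x_*-x_k)\bigr)\le Mt^2\qquad(0\le t\le1,\ 1\le k\le N)
\]
and $0<\tilde\e\le LM$. Then Theorem~\ref{thm:main} holds with $\td=2\sqrt{LM\tilde\e}$.
\end{theorem}

\begin{proof}
The term $o(t)$ in \eqref{eq:tangent} equals $LV[x_{k+1}](z_t)$, so that formula becomes
\[
-\tilde\e\le t\bigl(F(x_*)-F(x_{k+1})\bigr)+LMt^2 .
\]
The choice $t=\sqrt{\tilde\e/(LM)}$ gives the middle inequality of \eqref{eq:step} with the stated $\td$. The rest of the proof is unchanged.
\qed
\end{proof}

\end{document}
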